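\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\WW}{\mathcal{W}_{\mathcal{W}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\WB}{\mathcal{W}_{\mathcal{B}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathcal{P}(\mathcal{P}(\mathbb{X}))}
\newcommand{\dlip}{d_{\mathrm{Lip}}}
\newcommand{\emp}[1]{\tilde{\mathbb{Q}}_{(#1)}}

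\title{Sampling Is Nearly the Worst Case:\\
An instance-wise comparison of the hierarchical IPM\\
with the Wasserstein over Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical laws of random probabilities can converge more slowly than any power of the sample size in the Wasserstein over Wasserstein distance, while they converge polynomially in the weaker hierarchical IPM of Catalano and Lavenant. What is lost by using the weaker distance was left open. For random probabilities on $[0,1]^d$ and Lipschitz test functions, we prove that the loss at each law $\Q$ is governed by the sample complexity at $\Q$. When $d=1$, any law that is $n^{-C}$-close to $\Q$ in the hierarchical IPM is at most $1+\eta$ times as far from $\Q$ in the stronger distance as the empirical law of $n$ samples is on average, up to an additive $2n^{-2}$. The exponent $C$ depends only on $\eta$, and nothing is assumed on the two laws. When $d\ge2$ the factor $1+\eta$ becomes logarithmic in the error. It follows that 1) the two distances are H\"older equivalent at $\Q$ if and only if the stronger one has polynomial sample complexity at $\Q$; 2) no distance with polynomial sample complexity controls the stronger one better at any law, up to a power of the accuracy, polynomially small terms, and a constant ($d=1$) or logarithmic ($d\ge2$) factor. The same results hold for an explicit energy distance. The proof also gives a quantitative Cram\'er--Wold theorem on bounded Euclidean sets whose exponent does not depend on the ambient dimension.
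\end{abstract}

\section{Introduction}

This work is about what a tractable distance between laws of random probabilities can certify. Such laws appear as priors and posteriors in Bayesian nonparametrics, and as populations of documents, images or datasets in Machine Learning. Their reference geometry is the Wasserstein over Wasserstein distance $\WW$ \citep{Nguyen2016,Ho2017,Yurochkin2019}. It is small when two random probabilities can be coupled so that their integrals of \emph{all} $1$-Lipschitz functions are simultaneously close.

\citet{CL2024} proved that the empirical law of a Dirichlet process converges in $\WW$ more slowly than any power of the sample size. They introduced the hierarchical integral probability metric (HIPM) $\dlip$, which compares the laws of the integrals \emph{one function at a time}. It is dominated by $\WW$, has the same topology on compact spaces, and converges at a polynomial rate on bounded Euclidean sets. Other surrogates built on projections have followed \citep{Piening2025,Akbari2026}. Equality of topologies does not say how much information has been discarded, and \citet{CL2024} list the difference between $\WW$ and $\dlip$ among the matters that remain to be understood. We split it into three questions.

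\begin{enumerate}
\item \emph{Transfer of error bounds.} If an estimator or an approximation is within $\delta$ of a target $\Q$ in the HIPM, how far from $\Q$ can it be in $\WW$?
\item \emph{Equivalence.} At which targets does a power of the HIPM dominate $\WW$?
\item \emph{Optimality.} Could another distance with polynomial sample complexity certify more?
\end{enumerate}

There is one evident obstruction. The empirical law $\emp{n}$ of $n$ samples from $\Q$ is polynomially close to $\Q$ in the HIPM, and it may be far in $\WW$. Our main result is that, up to a polynomial change of $n$, nothing is much worse. For any two laws of random probabilities on $[0,1]$,
\begin{equation}\label{eq:intro}
\WW(\Q,\Q')\le(1+\eta)\,\E\,\WW(\emp{n},\Q)+n^{-2}+n^{C_\eta}\,\dlip(\Q,\Q'),
\end{equation}
where $C_\eta$ depends only on $\eta\in(0,1]$. Only the complexity of $\Q$ appears, and $\Q'$ is arbitrary. On $[0,1]^d$ the first term acquires a logarithmic factor.

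Inequality \eqref{eq:intro} is a quantitative Cram\'er--Wold theorem, and the closest earlier results are the finite-dimensional ones. On a ball of $\R^D$, the Wasserstein distance of order $1$ is bounded by a multiple of its sliced version to the power $1/(D+1)$ \citep{Bonnotte2013}, and the sharp power is $1/D$ \citep{Carlier2025}. For the max-sliced version \citet{Bobkov2024} obtain the power $2/(D+2)$. These exponents vanish in infinite dimension and do not adapt to the measures. Linear comparisons are known between two finitely supported measures \citep{Doss2023} and close to a finitely supported measure \citep{Park2025}. \citet{Vayer2023} bound Wasserstein distances by kernel norms when both measures belong to a structured model, and they use empirical measures, as we do, to limit the possible exponents. To our knowledge, a converse to this obstruction that holds at every measure has not been published, in finite or infinite dimension.

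The proof compares both laws with a third one that has $n$ atoms. Distances to $n$ fixed points survive a random projection to dimension $O(\log n)$. In that dimension a Whitney decomposition around the projected points has polynomially many cubes, and their masses are controlled by one-dimensional projections. Taking $\emp{n}$ as the third law and using convexity gives \eqref{eq:intro}. Several tools are borrowed from geometric algorithms. Cauchy projections of $\ell_1$ are due to \citet{Indyk2006}. The asymmetric use of a projection, with contraction excluded for all points and expansion controlled for one, comes from nearest neighbor search \citep{IndykNaor2007,Emiris2019}. Randomly shifted grids and their kernels appear in \citet{Datar2004} and \citet{Rahimi2007}, and multiscale embeddings of the Wasserstein distance in $\ell_1$ go back to \citet{Charikar2002} and \citet{IndykThaper2003}.

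To summarize, we i) prove \eqref{eq:intro}, its version on $[0,1]^d$, a variant with a nearly optimal power of $n$, and a Euclidean counterpart (Section~\ref{sec:metric}); ii) deduce answers to the three questions (Section~\ref{sec:sample}); iii) obtain an explicit two-sample test whose power against $\WW$ adapts to the unknown law (Section~\ref{sec:test}); iv) quantify the difference between the two distances at a Dirichlet process whose base measure has a bounded density (Section~\ref{sec:dp}). All proofs are in Appendix~\ref{app}.

\section{Background and main definitions}\label{sec:background}

Let $\X=[0,1]^d$ with the Euclidean distance. We write $P(f)=\int f\,\ddr P$, and $\W$ denotes the Wasserstein distance of order $1$ on the metric space at hand. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. For $\Q,\Q'\in\PP$,
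\[
\WW(\Q,\Q')=\inf\E\,\W(\tilde P,\tilde P'),\qquad
\dlip(\Q,\Q')=\sup_{f}\W\big(\mathcal L(\tilde P(f)),\mathcal L(\tilde P'(f))\big).
\]
Here $\tilde P\sim\Q$ and $\tilde P'\sim\Q'$, the infimum is over their couplings, the supremum is over $1$-Lipschitz $f:\X\to\R$, and $\mathcal L$ denotes the law.

\begin{definition}
Let $\emp{n}=n^{-1}\sum_{i=1}^n\delta_{\tilde P_i}$, with $\tilde P_i$ i.i.d.\ from $\Q$. The \emph{sampling error} and the \emph{quantization error} of $\Q$ are
\[
r_n(\Q)=\E\,\WW(\emp{n},\Q),\qquad e_n(\Q)=\inf_{\A}\WW(\A,\Q),
\]
where $\A\in\PP$ ranges over the laws with at most $n$ atoms. Clearly $e_n(\Q)\le r_n(\Q)$.
\end{definition}

\begin{definition}
The \emph{modulus} of a distance $\Delta$ on $\PP$ at $\Q$ is
\[
\omega_\Delta(\Q;\delta)=\sup\{\WW(\Q,\Q'):\Q'\in\PP,\ \Delta(\Q,\Q')\le\delta\}.
\]
\end{definition}

Thus $\omega_\Delta(\Q;\delta)$ is the best guarantee in $\WW$ that follows from accuracy $\delta$ in $\Delta$.

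We treat a second distance along with the HIPM. If $d=1$, set $\B=\W$ on $\mathcal P(\X)$ and $\ell(t)=t$. If $d\ge2$, set $\ell(t)=t\log(e\sqrt d/t)$, with $\ell(0)=0$, and
\begin{equation}\label{eq:B}
\B(P,P')=\sum_{j\ge0}2^{-j-2}\sum_{v\in2^{-j}\mathbb Z^d\cap\X}|P(\psi_{j,v})-P'(\psi_{j,v})|,
\qquad \psi_{j,v}(x)=\prod_{i=1}^d(1-2^j|x_i-v_i|)_+ .
\end{equation}
In both cases $\ell$ is increasing and concave on $[0,\sqrt d]$, and $\ell(t)\ge t$ there.

\begin{definition}
The \emph{energy distance} between $\Q,\Q'\in\PP$ is given by
\[
\En(\Q,\Q')^2=-\iint\B(P,P')^{1/2}\,(\Q-\Q')(\ddr P)\,(\Q-\Q')(\ddr P').
\]
\end{definition}

This is the classical construction \citep{Szekely2013,Lyons2013} for the ground metric $\B^{1/2}$. The next lemma collects standard facts in the form that we need.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] On $\mathcal P(\X)$ we have $\B\le1$, $\W\le C\B$ and $\B\le C\ell(\W)$.
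\item[(ii)] For each integer $J\ge0$ there are $D\le C2^{Jd}$ functions $f_1,\dots,f_D$ such that $T_JP=(P(f_i))_{i\le D}$ satisfies
\[
0\le\B(P,P')-\|T_JP-T_JP'\|_1\le2^{-J},
\]
and $\sum_ia_if_i$ is $C(J+1)\|a\|_\infty$-Lipschitz for every $a\in\R^D$.
\item[(iii)] $\En(\Q,\Q')$ is a Hilbertian seminorm of $\Q-\Q'$, and $\E\,\En(\emp{n},\Q)^2\le1/n$.
\end{enumerate}
\end{lemma}

We use one result of \citet[Theorem 4.3]{CL2024}: uniformly in $\Q$, the expectation of $\dlip(\emp{n},\Q)$ is $O(n^{-1/2})$ if $d=1$, $O(n^{-1/2}\log n)$ if $d=2$, and $O(n^{-1/d})$ if $d>2$. \emph{From now on $\Delta$ stands for either $\dlip$ or $\En$.} In both cases
\begin{equation}\label{eq:rate}
\E\,\Delta(\emp{n},\Q)\le Cn^{-1/(d+1)}.
\end{equation}

\section{Metric comparison}\label{sec:metric}

Our main result bounds $\WW$ by the sampling error of one law and a polynomial multiple of the weaker distance.

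\begin{theorem}\label{th:main}
Let $\Q,\Q'\in\PP$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $d=1$, then for every $\eta\in(0,1]$,
\[
\WW(\Q,\Q')\le(1+\eta)\,r_n(\Q)+n^{-2}+n^{C_\eta}\Delta(\Q,\Q'),
\]
where $C_\eta=C\eta^{-2}\log(2/\eta)$ and $C$ is a numerical constant.
\item[(b)] If $d\ge2$, then
\[
\WW(\Q,\Q')\le C\,\ell(r_n(\Q))+Cn^{-2}+n^{C}\Delta(\Q,\Q').
\]
\end{enumerate}
\end{theorem}

At the price of a larger leading constant and a larger additive term, the power of $n$ can be brought arbitrarily close to $1/2$.

\begin{theorem}\label{th:half}
For every $\gamma\in(0,1/2]$ there are $C,c>0$, depending only on $\gamma$ and $d$, such that for all $\Q,\Q'\in\PP$ and $n\ge2$,
\[
\WW(\Q,\Q')\le C\big[\ell(e_n(\Q))+n^{-c}+n^{1/2+\gamma}\Delta(\Q,\Q')\big].
\]
\end{theorem}

Neither the constant $1$ nor the exponent $1/2$ can be lowered.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{th:main}(a) is false if $1+\eta$ is replaced by a constant smaller than $1$, whatever the exponent $C_\eta$. For every $d$, Theorem~\ref{th:half} is false if $1/2+\gamma$ is replaced by a constant smaller than $1/2$, whatever $C$ and $c$.
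\end{proposition}

The argument relies on an embedding in $\ell_1$, so it also applies to Euclidean space. For probabilities $\mu,\mu'$ on $\R^D$, let $\mathcal{SW}(\mu,\mu')$ be the average over unit vectors $u$ of the Wasserstein distance between their images under $x\mapsto u\cdot x$. Let $\tilde\mu_{(n)}$ be the empirical measure of $n$ samples from $\mu$.

\begin{theorem}\label{th:euclid}
Let $\mu,\mu'$ be probabilities on a subset of $\R^D$ of Euclidean diameter at most $1$. For $\eta\in(0,1]$ and $n\ge2$,
\[
\W(\mu,\mu')\le(1+\eta)\,\E\,\W(\tilde\mu_{(n)},\mu)+2n^{-2}+n^{C_\eta}\sqrt D\;\mathcal{SW}(\mu,\mu'),
\]
where $C_\eta=C\eta^{-2}\log(2/\eta)$ and $C$ is a numerical constant.
\end{theorem}

Suppose for instance that $\E\,\W(\tilde\mu_{(n)},\mu)\le Kn^{-1/s}$ for all $n$, with $s\ge2$. Optimizing over $n$ gives $\W(\mu,\mu')\le C_K(\sqrt D\,\mathcal{SW}(\mu,\mu'))^{c/s}$ for every $\mu'$ on the same set, with $c$ numerical. The H\"older exponent depends on the intrinsic dimension of one measure and not on $D$.

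\section{Sample complexity and optimality}\label{sec:sample}

We now answer the questions of the introduction. First, the modulus at any nondegenerate law lies between two sampling errors at polynomially related sample sizes, up to a logarithmic factor when $d\ge2$.

\begin{theorem}\label{th:modulus}
For $\eta\in(0,1]$ there is $c>0$, depending only on $\eta$ and $d$, with the following property. If $\Q\in\PP$ is not a Dirac mass, then for $\delta$ small enough, depending on $\Q$ and $\eta$,
\[
(1-\eta)\,r_{\lceil\delta^{-d-2}\rceil}(\Q)\ \le\ \omega_\Delta(\Q;\delta)\ \le\
\begin{cases}
(1+\eta)\,r_{\lfloor\delta^{-c}\rfloor}(\Q)&\text{if }d=1,\\[2pt]
C\,\ell\big(r_{\lfloor\delta^{-c}\rfloor}(\Q)\big)&\text{if }d\ge2.
\end{cases}
\]
\end{theorem}

A polynomial change of sample size does not affect logarithmic rates. If $r_n(\Q)\asymp(\log n)^{-\beta}$, the theorem gives $\omega_\Delta(\Q;\delta)\asymp(\log(1/\delta))^{-\beta}$ for $d=1$, and the same up to a factor $\log\log(1/\delta)$ for $d\ge2$. For polynomial rates we obtain an exact characterization in every dimension.

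\begin{corollary}\label{cor:holder}
For $\Q\in\PP$ the following are equivalent.
\begin{enumerate}
\item[(i)] $r_n(\Q)=O(n^{-a})$ for some $a>0$.
\item[(ii)] There are $K,b>0$ such that $\WW(\Q,\Q')\le K\Delta(\Q,\Q')^b$ for all $\Q'\in\PP$.
\end{enumerate}
\end{corollary}

Since $\dlip\le\WW$, the two distances fail to be H\"older equivalent exactly at the laws where $\WW$ has no polynomial sampling rate. This is not a defect of the particular definition of the HIPM. The competing distance in the next result may even be designed for the given $\Q$.

\begin{corollary}\label{cor:optimal}
Let $\Q\in\PP$ and $a>0$. Let $\Delta'$ be any measurable distance such that $\E\,\Delta'(\emp{n},\Q)\le n^{-a}$ for all large $n$. There is $b$, depending only on $a$ and $d$, such that for $\delta$ small enough,
\[
\omega_\Delta(\Q;\delta^b)\le C\big[\ell(\omega_{\Delta'}(\Q;\delta))+\delta\big].
\]
\end{corollary}

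In the worst case over $\Q$ the logarithmic factor is not needed.

\begin{corollary}\label{cor:global}
For every $d\ge1$, as $\delta\to0$, we have $\sup_{\Q}\omega_\Delta(\Q;\delta)\asymp(\log(1/\delta))^{-1/d}$.
\end{corollary}

The exponent $1/d$ reflects the known size of the Wasserstein space \citep{Kloeckner2012}. The example used in the proof also gives $\sup_\Q r_n(\Q)\ge c(\log n)^{-1/d}$. Hence the uniform upper bound of order $\log\log n/\log n$ stated in Theorem 4.1 of \citet{CL2024} cannot hold for $d\ge2$. We do not use that bound.

\section{Numerical evaluation and testing}\label{sec:test}

Evaluating the HIPM requires a non-concave maximization. In contrast, the square of $\En$ between two empirical laws with $m$ atoms is an explicit sum of $O(m^2)$ values of $\B^{1/2}$. For finitely supported probabilities, $\B$ is obtained by sorting if $d=1$. If $d\ge2$, it is obtained up to $2^{-J}$ from the levels $j\le J$ of \eqref{eq:B}, and each atom contributes to at most $2^d$ terms per level.

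Suppose that we observe $m$ i.i.d.\ random probabilities from $\Q$ and, independently, $m$ from $\Q'$. Consider the test that rejects $\Q=\Q'$ when the energy distance between the two empirical laws exceeds $5/\sqrt m$.

\begin{proposition}\label{prop:test}
Let $\gamma\in(0,1)$ and $m\ge2$. The test has level at most $0.1$. It has power at least $0.9$ whenever
\[
\WW(\Q,\Q')>C\big[\ell(e_{\lceil m^{1-\gamma}\rceil}(\Q))+m^{-c}\big],
\]
where $C,c$ depend only on $\gamma$ and $d$. Conversely, for every $\Q$, any test with level at most $0.1$ at $(\Q,\Q)$ has power at most $0.6$ at some $(\Q,\Q')$ with $\WW(\Q,\Q')\ge e_{m^2}(\Q)$.
\end{proposition}

For example, if $d=1$ and $e_n(\Q)\asymp(\log n)^{-\beta}$, the test attains the optimal order of separation at $\Q$ without knowing $\Q$ or $\beta$.

\section{Application: the two distances at the Dirichlet process}\label{sec:dp}

The Dirichlet process $\mathrm{DP}(\alpha,P_0)$ is the law of $\sum_{i\ge1}J_i\delta_{X_i}$, where $J_i=V_i\prod_{l<i}(1-V_l)$ and the variables $V_i\sim\mathrm{Beta}(1,\alpha)$ and $X_i\sim P_0$ are all independent \citep{Ferguson1973,Sethuraman1994}. Our results reduce its modulus to an elementary estimate of its quantization error.

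\begin{proposition}\label{prop:dp}
Let $\Q=\mathrm{DP}(\alpha,P_0)$, where $P_0$ has a bounded density on $\X$. There are $C,c>0$, depending on $\alpha$, $P_0$ and $d$, such that for $\delta$ small enough,
\[
\exp\big(-C\sqrt{\log(1/\delta)}\big)\le\omega_\Delta(\Q;\delta)\le\exp\big(-c\sqrt{\log(1/\delta)}\big).
\]
\end{proposition}

Thus an error bound in the HIPM for \emph{any} approximation of such a process gives an error bound in $\WW$. The conversion is better than every power of $1/\log(1/\delta)$, but it is not polynomial.

\section*{Limitations}

We do not know whether the logarithm in $\ell$ is necessary for $d\ge2$. Our method cannot remove it entirely, because the planar Wasserstein distance has no bi-Lipschitz embedding in $L_1$ \citep{NaorSchechtman2007}. The factor $1+\eta$ and the exponent $1/2+\gamma$ are obtained in separate inequalities. The other constants are large, so the bounds describe rates and are not numerical certificates at moderate $n$. We only treat bounded spaces and transport of order $1$.

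\appendix
\section{Proofs}\label{app}

For probabilities $\mu,\mu'$ with bounded support in $\ell_1^D=(\R^D,\|\cdot\|_1)$, define $\En(\mu,\mu')$ as before, with $\|x-y\|_1$ in place of $\B$. Let $\chi(a)=\int e^{\mathrm i a\cdot x}(\mu-\mu')(\ddr x)$, and let $\xi$ be a vector of i.i.d.\ standard Cauchy variables. Then
\[
\kappa(t):=\iint e^{-t\|x-y\|_1}(\mu-\mu')(\ddr x)(\mu-\mu')(\ddr y)=\E|\chi(t\xi)|^2\ge0.
\]
The identity $2\sqrt{\pi a}=\int_0^\infty(1-e^{-ta})t^{-3/2}\ddr t$ gives
\begin{equation}\label{eq:energy}
2\sqrt\pi\,\En(\mu,\mu')^2=\int_0^\infty\kappa(t)\,t^{-3/2}\,\ddr t.
\end{equation}
The same formulas hold with any finite signed measure of total mass zero and bounded support in place of $\mu-\mu'$.

\subsection*{Proof of Lemma~\ref{lem:basic}}

\emph{The case $d=1$.} Part (i) is trivial. For (ii), split $[0,1]$ into $D=2^{J+1}$ equal intervals $I_i$, and let $f_i(x)$ be the length of $[0,x]\cap I_i$. Then $\sum a_if_i$ is $\|a\|_\infty$-Lipschitz. If $G$ is the difference of the distribution functions of $P$ and $P'$, then $\W(P,P')=\int|G|$ and $\|T_JP-T_JP'\|_1=\sum_i|\int_{I_i}G|$. The difference is nonnegative and at most $D^{-1}\sum_i\operatorname{osc}_{I_i}G\le2/D$.

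\emph{The case $d\ge2$.} At each level the $\psi_{j,v}$ form a partition of unity. Moreover, $2^{-j}\sum_va_v\psi_{j,v}$ is $2\sqrt d\,\|a\|_\infty$-Lipschitz. So the $j$-th term of \eqref{eq:B} is at most $\min\{2^{-j-1},C\,\W(P,P')\}$. Summing over $j$ gives $\B\le1$ and $\B\le C\ell(\W)$. It also gives (ii), with the functions $2^{-j-2}\psi_{j,v}$ for $j\le J$.

Now let $f$ be $1$-Lipschitz with $f(0)=0$. Put $g_j=\sum_vf(v)\psi_{j,v}$ and $g_{-1}=0$, so that $\|f-g_j\|_\infty\le\sqrt d\,2^{-j}$. Since $g_{j-1}$ is multilinear on each cell of level $j$,
\[
g_j-g_{j-1}=\sum_v\big(f(v)-g_{j-1}(v)\big)\psi_{j,v},
\]
with coefficients bounded by $2\sqrt d\,2^{-j}$. Summing over $j$ yields $\W\le8\sqrt d\,\B$. This argument also bounds $\W$ by a multiple of the series \eqref{eq:B} when $d=1$.

\emph{Part (iii).} By \eqref{eq:energy}, the kernel $-\|T_JP-T_JP'\|_1^{1/2}$ defines a nonnegative quadratic form on signed measures of mass zero. By (ii) it converges uniformly to $-\B^{1/2}$, which therefore has the same property. Expanding the square gives $\E\,\En(\emp{n},\Q)^2=n^{-1}\E\,\B(\tilde P_1,\tilde P_2)^{1/2}\le1/n$. \qed

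\subsection*{A comparison inequality in $\ell_1$}

The following proposition is the core of the paper. Let $S(\mu,\mu')$ be the supremum, over $\|a\|_\infty\le1$, of the Wasserstein distance between the images of $\mu$ and $\mu'$ under $x\mapsto a\cdot x$. Since $t\mapsto e^{\mathrm it}$ is $1$-Lipschitz,
\begin{equation}\label{eq:chi}
|\chi(a)|\le\|a\|_\infty\,S(\mu,\mu').
\end{equation}

\begin{proposition}\label{prop:key}
Let $\mu,\mu',\nu$ be probabilities on a subset of $\ell_1^D$ of diameter at most $1$, with $\nu$ supported on $x_1,\dots,x_n$. Let $k,L\ge1$ be integers, $\epsilon=2^{-L}$, and $\theta,\lambda\in(0,1]$. Put
\[
A=\frac{(1+2\theta)^3}{\lambda^3},\qquad b=1+\frac5k+\frac{\log(2k/\epsilon)}{k^2},\qquad
p=\min\big\{e^{-k(1-\lambda)^2/3},\,(13\lambda^3)^k\big\}.
\]
Then
\[
\W(\mu',\nu)\le Ab\,\W(\mu,\nu)+\frac{66A\epsilon}{\theta^3}+np
+\frac{2k^2\sqrt n}{\epsilon^3}\Big(\frac{11}{\theta}\Big)^{3k/2}\min\{D\,S(\mu,\mu'),\,\En(\mu,\mu')\}.
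\]
\end{proposition}

\begin{proof}
\emph{Step 1: a random projection.} Let $\Phi$ be a $k\times D$ matrix of i.i.d.\ standard Cauchy variables. For fixed $z$, the vector $\Phi z$ has the law of $\|z\|_1\xi$, where $\xi\in\R^k$ has i.i.d.\ standard Cauchy entries. We have $m_1:=\E|\xi_1|^{1/3}=2/\sqrt3$ and $\E|\xi_1|^{2/3}=2$. On $\R^k$ define
\[
N(y)=\frac1{km_1}\sum_{i=1}^k|y_i|^{1/3}.
\]
This function is symmetric and subadditive, and $N(y)\le\|y\|_\infty^{1/3}$. We need three estimates.

First, $\operatorname{vol}\{N\le1\}\le e^{km_1}(\int_\R e^{-|u|^{1/3}}\ddr u)^k=(12e^{m_1})^k\le39^k$. By homogeneity,
\begin{equation}\label{eq:volume}
\operatorname{vol}\{N\le t\}\le(39t^3)^k.
\end{equation}

Second,
\begin{equation}\label{eq:contract}
\Prob(N(\xi)<\lambda)\le p.
\end{equation}
Indeed, the density of $\xi$ is at most $\pi^{-k}$, so \eqref{eq:volume} gives the bound $(13\lambda^3)^k$. For the other bound, $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\E e^{-t|\xi_1|^{1/3}}\le e^{-tm_1+t^2}$. Chernoff's inequality with $t=(1-\lambda)m_1/2$ then gives $e^{-k(1-\lambda)^2/3}$.

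Third, with $M=k/\epsilon$,
\begin{equation}\label{eq:expand}
\Prob(\|\xi\|_\infty>M)\le\epsilon,\qquad
\E\big[N(\xi)^3\,1_{\{\|\xi\|_\infty\le M\}}\big]\le1+\frac{6}{km_1^2}+\frac{\log(1+M^2)}{\pi k^2m_1^3}\le b.
\end{equation}
The first inequality is a union bound. For the second, expand the cube and separate the triples of indices with three, two and one distinct values.

\emph{Step 2: a partition with few cells.} Let $U$ be uniform on $[0,1)^k$ and independent of $\Phi$. A \emph{cube of side $\rho$} is a set $U+\rho(z+[0,1)^k)$ with $z\in\mathbb Z^k$ and $\rho\in\{1,1/2,\dots,\epsilon\}$. Put
\[
h(y)=\min_{j\le n}N(y-\Phi x_j).
\]
Call a cube $I$ of side $\rho$ \emph{admissible} if $\rho=\epsilon$ or $\rho^{1/3}\le\theta\inf_Ih$. The maximal admissible cubes partition $\R^k$. Let $\mathcal C$ be the family of those with side less than $1$, and let $O$ be the union of those with side $1$. Note that $h\ge1$ on $O$.

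Let $I\in\mathcal C$ have side $\rho$. Its parent is not admissible, so the parent contains a point $y$ with $N(y-\Phi x_j)<(2\rho)^{1/3}/\theta$ for some $j$. By subadditivity, every $y'\in I$ satisfies
\[
N(y'-\Phi x_j)\le(2\rho)^{1/3}(1+1/\theta)\le3\rho^{1/3}/\theta.
\]
Comparing volumes through \eqref{eq:volume}, the number of cubes of side $\rho$ in $\mathcal C$ is at most
\begin{equation}\label{eq:count}
n\,(39\cdot27/\theta^3)^k\le H:=n\,(11/\theta)^{3k}.
\end{equation}

\emph{Step 3: a coupling.} Fix $(\Phi,U)$. Let $X\sim\mu$ and $X'\sim\mu'$. Let $V$ and $V'$ be uniform on $[0,1]^k$ and independent of $X$ and $X'$ respectively. Let $\zeta,\zeta'$ be the laws of
\[
Z=\Phi X+\epsilon V,\qquad Z'=\Phi X'+\epsilon V',
\]
and put $\tau=\min\{1,\sum_{I\in\mathcal C}|\zeta(I)-\zeta'(I)|\}$. The total variation distance between $\zeta$ and $\zeta'$ on the finite partition $\mathcal C\cup\{O\}$ is at most $\tau$. So $(X,V)$ and $(X',V')$ can be coupled in such a way that $Z$ and $Z'$ lie in the same cell with probability at least $1-\tau$. By gluing, we add $Y\sim\nu$ such that $(X,Y)$ follows an optimal coupling $\Pi$ of $\mu$ and $\nu$, chosen independently of $(\Phi,U)$.

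Define
\[
G=\{x:\ N(\Phi(x-x_j))\ge\lambda\|x-x_j\|_1^{1/3}\text{ for all }j\le n\},\qquad R=N(\Phi(X-Y)).
\]
We claim that if $X'\in G$ and $Z,Z'$ lie in the same cell, then
\begin{equation}\label{eq:claim}
\lambda\|X'-Y\|_1^{1/3}\le(1+\theta)R+4\epsilon^{1/3}.
\end{equation}
Since $Y$ is one of the $x_j$, we have $h(Z)\le N(Z-\Phi Y)\le R+\epsilon^{1/3}$. If the common cell is $O$, the left side of \eqref{eq:claim} is at most $1\le h(Z)$, and the claim follows. If it is a cube of $\mathcal C$, admissibility gives $N(Z'-Z)\le\epsilon^{1/3}+\theta h(Z)$. The claim then follows from
\[
\lambda\|X'-Y\|_1^{1/3}\le N(\Phi X'-\Phi Y)\le\epsilon^{1/3}+N(Z'-Z)+N(Z-\Phi Y).
\]

The right side of \eqref{eq:claim} is at most $(1+2\theta)\max\{R,4\epsilon^{1/3}/\theta\}$. Hence $\|X'-Y\|_1\le AR^3+64A\epsilon/\theta^3$ on this event. Since $\|X'-Y\|_1\le1$ always,
\[
\W(\mu',\nu)\le\int\min\{1,A\,N(\Phi(x-y))^3\}\,\Pi(\ddr x,\ddr y)+\frac{64A\epsilon}{\theta^3}+\mu'(G^c)+\tau.
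\]
The coupling of $X$ and $X'$, which depends on $(\Phi,U)$, no longer appears. We average over $(\Phi,U)$, using \eqref{eq:expand} for the integral, and \eqref{eq:contract} with a union bound for $\mu'(G^c)$. This gives
\begin{equation}\label{eq:afterstep3}
\W(\mu',\nu)\le Ab\,\W(\mu,\nu)+\epsilon+\frac{64A\epsilon}{\theta^3}+np+\E\tau.
\end{equation}

\emph{Step 4: from cell masses to one-dimensional projections.} Let $\Sigma_\rho=\sum_I(\zeta(I)-\zeta'(I))^2$, where the sum is over all cubes of side $\rho$. By Cauchy--Schwarz and \eqref{eq:count},
\begin{equation}\label{eq:tau}
\tau\le\sqrt H\sum_{\rho<1}\Sigma_\rho^{1/2},
\end{equation}
and this sum has $L\le1/\epsilon$ terms. Two points $y,y'$ lie in the same cube of side $\rho$ with $U$-probability $\prod_i(1-|y_i-y_i'|/\rho)_+$. The function $(1-|\cdot|/\rho)_+$ is the characteristic function of the probability density $q_\rho(t)=(1-\cos\rho t)/(\pi\rho t^2)$. The characteristic function of the uniform law on $[0,1]$ is bounded by $\min\{1,2/|t|\}$. Hence, for fixed $\Phi$,
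\begin{equation}\label{eq:fourier}
\E_U\Sigma_\rho\le\int_{\R^k}|\chi(\Phi^{\top}u)|^2\prod_{i=1}^k\min\Big\{1,\frac2{\epsilon|u_i|}\Big\}^2\ \prod_{i=1}^kq_\rho(u_i)\,\ddr u.
\end{equation}
We bound this in two ways.

With probability at least $1-\epsilon$, all entries of $\Phi$ are at most $kD/\epsilon$ in absolute value. On that event, \eqref{eq:chi} gives $|\chi(\Phi^\top u)|\le(kD/\epsilon)\|u\|_1S(\mu,\mu')$. Also $\|u\|_1\prod_i\min\{1,2/(\epsilon|u_i|)\}\le2k/\epsilon$. So on that event
\[
(\E_U\Sigma_\rho)^{1/2}\le2k^2\epsilon^{-2}D\,S(\mu,\mu').
\]

Alternatively, bound the minima in \eqref{eq:fourier} by $1$ and use $\E_\Phi|\chi(\Phi^\top u)|^2=\kappa(\|u\|_1)$. Under $q_\rho$, the density of $|u_i|$ at $t$ is at most
\[
\min\Big\{\frac\rho\pi,\frac4{\pi\rho t^2}\Big\}\le\Big(\frac\rho\pi\Big)^{1/4}\Big(\frac4{\pi\rho t^2}\Big)^{3/4}\le\epsilon^{-1/2}t^{-3/2}.
\]
If $\|u\|_1=t$, then some $|u_i|$ is at least $t/k$. Conditioning on the other coordinates and summing over $i$ shows that the density of $\|u\|_1$ is at most $k\,\epsilon^{-1/2}(t/k)^{-3/2}$. By \eqref{eq:energy},
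\[
(\E\Sigma_\rho)^{1/2}\le(2\sqrt\pi\,k^{5/2}\epsilon^{-1/2})^{1/2}\,\En(\mu,\mu')\le2k^2\epsilon^{-2}\,\En(\mu,\mu').
\]

By \eqref{eq:tau}, Jensen's inequality and $\tau\le1$, the two bounds give
\[
\E\tau\le\epsilon+2k^2\epsilon^{-3}\sqrt H\,\min\{D\,S(\mu,\mu'),\En(\mu,\mu')\}.
\]
Inserting this in \eqref{eq:afterstep3} and using $A/\theta^3\ge1$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}

\emph{Step 1: choice of the parameters.} In Proposition~\ref{prop:key} take
\[
\theta=\eta/20,\qquad\lambda=1-\theta,\qquad k=\lceil21\theta^{-2}\log n\rceil,
\]
and let $\epsilon$ be the largest power of $2$ not exceeding $\theta^3/(2000n^2)$. Then $\log(2k/\epsilon)\le k$, so $b\le1+6/k\le1+\theta^2$ and $Ab\le1+\eta$. Moreover $np\le n^{-6}$. Therefore
\begin{equation}\label{eq:choice1}
\W(\mu',\nu)\le(1+\eta)\W(\mu,\nu)+\tfrac12n^{-2}+n^{C_\eta}\min\{D\,S(\mu,\mu'),\En(\mu,\mu')\},
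\end{equation}
where $C_\eta=C\eta^{-2}\log(2/\eta)$ and $C$ is numerical.

\emph{Step 2: back to random probabilities.} Let $\WB$ be the Wasserstein distance on $\PP$ with ground metric $\B$. Let $\A\in\PP$ have at most $n$ atoms, and let $\mu,\mu',\nu$ be the images of $\Q,\Q',\A$ under $T_J$. They live on a set of diameter at most $1$. Couplings of the images lift to couplings of the original laws by disintegration. So Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:transfer}
\begin{gathered}
\W(\mu,\nu)\le\WB(\Q,\A),\qquad \WB(\Q',\A)\le\W(\mu',\nu)+2^{-J},\\
D\,S(\mu,\mu')\le C2^{J(d+1)}\dlip(\Q,\Q'),\qquad\lim_{J\to\infty}\En(\mu,\mu')=\En(\Q,\Q').
\end{gathered}
\end{equation}
If $\Delta=\dlip$, take the least $J$ with $2^{-J}\le n^{-2}/2$. If $\Delta=\En$, let $J\to\infty$. After enlarging the constant $C$ in $C_\eta$, in a way that depends only on $d$, we get from \eqref{eq:choice1}
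\begin{equation}\label{eq:third}
\WB(\Q',\A)\le(1+\eta)\WB(\Q,\A)+n^{-2}+n^{C_\eta}\Delta(\Q,\Q').
\end{equation}

\emph{Step 3: averaging over the third law.} Take $\A=\emp{n}$. For every function $F$ that is $1$-Lipschitz for $\B$,
\[
\Q'(F)-\Q(F)=\E\big[\Q'(F)-\emp{n}(F)\big]\le\E\,\WB(\Q',\emp{n}).
\]
By Kantorovich duality and \eqref{eq:third},
\[
\WB(\Q,\Q')\le(1+\eta)\,\E\,\WB(\Q,\emp{n})+n^{-2}+n^{C_\eta}\Delta(\Q,\Q').
\]
For $d=1$ this is (a). In general, Lemma~\ref{lem:basic}(i) and the concavity of $\ell$ give
\begin{equation}\label{eq:WB}
\WW\le C\,\WB,\qquad\WB\le C\,\ell(\WW).
\end{equation}
Taking $\eta=1$ and applying Jensen's inequality once more gives (b). \qed

\subsection*{Proof of Theorem~\ref{th:half}}

Here constants depend on $\gamma$ and $d$. In Proposition~\ref{prop:key} take $\theta=1$, $k=\lceil(\gamma/8)\log n\rceil$, and $\lambda$ such that $13\lambda^3=e^{-16/\gamma}$. Let $\epsilon$ be the largest power of $2$ not exceeding $n^{-c}$, where $c=\gamma/(2d+8)$. Then $A\le C$, $b\le C$ and $np\le1/n$. Since $\frac32\log11<4$, we also have $k^211^{3k/2}\le Cn^{\gamma/2}$. Finally $\epsilon^{-d-4}\le Cn^{\gamma/2}$.

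Use \eqref{eq:transfer} with $2^{-J}=\epsilon$ if $\Delta=\dlip$, and with $J\to\infty$ if $\Delta=\En$. For every $\A$ with at most $n$ atoms, this bounds $\WB(\Q',\A)$ by the right side of \eqref{eq:halfB} below. By the triangle inequality and \eqref{eq:WB},
\begin{equation}\label{eq:halfB}
\WW(\Q,\Q')\le C\big[\WB(\Q,\A)+n^{-c}+n^{1/2+\gamma}\Delta(\Q,\Q')\big].
\end{equation}
It remains to use $\WB(\Q,\A)\le C\ell(\WW(\Q,\A))$ and take the infimum over $\A$. \qed

\subsection*{Proof of Proposition~\ref{prop:sharp}}

\emph{Step 1: a family of examples.} Split $\X$ into $K=M^d$ cubes of side $1/M$. Let $y_i^0$ be the lowest corner of the $i$-th cube, and let $y_i^1$ be its translate by $1/(2M)$ in the first coordinate. For $z\in\{0,1\}^K$ put $P_z=K^{-1}\sum_i\delta_{y_i^{z_i}}$. The $2K$ points are $1/(2M)$-separated, so
\[
\W(P_z,P_{z'})=\frac{\|z-z'\|_1}{2MK}.
\]
Let $\Q_M$ be the law of $P_z$ for uniform $z$. If $z,z^1,\dots,z^m$ are independent and uniform, the sub-Gaussian maximal inequality gives $\E\min_j\|z-z^j\|_1\ge K/2-\sqrt{K\log(m)/2}$. Together with the independent coupling, this yields
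\begin{equation}\label{eq:cube}
\frac1{4M}\Big(1-\sqrt{\frac{2\log m}{M^d}}\Big)\le r_m(\Q_M)\le\frac1{4M}.
\end{equation}
In the next two steps we use the one-dimensional family with $M=\lceil\log^2n\rceil$, and $n\to\infty$.

\emph{Step 2: the constant.} Suppose that Theorem~\ref{th:main}(a) holds with a factor $a<1$ and an exponent $C_0\ge0$. Apply it with $\Q=\Q_M$ and $\Q'=\emp{m}$, where $m=\lceil n^{2C_0+4}\rceil$. Taking expectations and using \eqref{eq:rate} and \eqref{eq:cube}, we get $(1-o(1))/(4M)\le a/(4M)+O(n^{-2})$. This is false for large $n$.

\emph{Step 3: the exponent.} Place $\Q_M$ on an edge of $\X$. Take $\Q'=\Q_M$, and let $\Q$ be its empirical law with $n$ samples, so that $e_n(\Q)=0$. We have $\E\Delta(\Q,\Q')\le Cn^{-1/2}$, by the one-dimensional rate for $\dlip$ and by Lemma~\ref{lem:basic}(iii) for $\En$. An exponent $a<1/2$ would give $(1-o(1))/(4M)\le C(n^{-c}+n^{a-1/2})$, which is false for large $n$. \qed

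\subsection*{Proof of Theorem~\ref{th:euclid}}

All constants here are numerical. Let $g$ be a standard Gaussian vector in $\R^D$, so that $\|z\|_2=\sqrt{\pi/2}\,\E|g\cdot z|$. Approximating the law of $g$ by finitely supported laws, we obtain linear maps $T_J$ into finite-dimensional $\ell_1$ spaces with $(1-2^{-J})\|z\|_2\le\|T_Jz\|_1\le\|z\|_2$. The bound \eqref{eq:choice1} in terms of $\En$ does not involve the dimension. So Steps 2 and 3 in the proof of Theorem~\ref{th:main} give
\[
\W(\mu,\mu')\le(1+\eta)\,\E\,\W(\tilde\mu_{(n)},\mu)+n^{-2}+n^{C_\eta}\En_2,
\]
where $\En_2$ is the energy distance between $\mu$ and $\mu'$ for the ground metric $\|x-y\|_2^{1/2}$.

For laws $\beta,\beta'$ on $\R$ and any $t$, we have $|\int|s-t|^{1/2}(\beta-\beta')(\ddr s)|\le\W(\beta,\beta')^{1/2}$. Hence their squared energy distance is at most $2\W(\beta,\beta')^{1/2}$. We apply this to the images of $\mu,\mu'$ under $x\mapsto g\cdot x$. Since $\|z\|_2^{1/2}=C\,\E|g\cdot z|^{1/2}$, Jensen's inequality gives
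\[
\En_2^4\le C\,\E\|g\|_2\;\mathcal{SW}(\mu,\mu')\le C\sqrt D\;\mathcal{SW}(\mu,\mu').
\]
Finally, use $x\le n^{-2}+n^6x^4$ with $x=n^{C_\eta}\En_2$, and enlarge $C_\eta$. \qed

\subsection*{Proof of Theorem~\ref{th:modulus}}

\emph{The lower bound.} Both $\WW$ and $\Delta$ are homogeneous functions of the difference of their arguments. If $\Delta(\Q,\Q')=t\delta$ with $t>1$, then the law $\Q+(\Q'-\Q)/t$ is at $\Delta$-distance $\delta$ from $\Q$. It follows that, for every $\Q'$,
\[
\WW(\Q,\Q')\le\omega_\Delta(\Q;\delta)\big(1+\Delta(\Q,\Q')/\delta\big).
\]
Take $\Q'=\emp{n}$ with $n=\lceil\delta^{-d-2}\rceil$. By \eqref{eq:rate},
\begin{equation}\label{eq:lower}
r_{\lceil\delta^{-d-2}\rceil}(\Q)\le\big(1+C\delta^{1/(d+1)}\big)\,\omega_\Delta(\Q;\delta)\qquad\text{for every }\Q.
\end{equation}

\emph{The upper bound.} Conditionally on $\tilde P_1$, the mean of $\emp{n}-\Q$ is $(\delta_{\tilde P_1}-\Q)/n$. By duality and Jensen's inequality, $r_n(\Q)\ge r_1(\Q)/n$. Moreover $r_1(\Q)>0$, because $\Q$ is not a Dirac mass. Apply Theorem~\ref{th:main}, with $\eta/2$ in place of $\eta$ if $d=1$, and call $C_0$ the exponent in its last term. Take $c=1/(C_0+2)$ and $n=\lfloor\delta^{-c}\rfloor$. Then $n^{C_0}\delta\le n^{-2}$, and $n^{-2}=o(r_n(\Q))$ as $\delta\to0$. The bound follows. \qed

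\subsection*{Proof of Corollary~\ref{cor:holder}}

Assume (i). Theorem~\ref{th:half} with $\gamma=1/2$ and $n=\lceil\delta^{-1/2}\rceil$ gives $\omega_\Delta(\Q;\delta)=O(\delta^b)$ as $\delta\to0$, for some $b>0$. Since $\WW$ is bounded, this is (ii). Conversely, assume (ii). As $\Delta$ is bounded, we may suppose $b\le1$. Taking $\Q'=\emp{n}$, Jensen's inequality and \eqref{eq:rate} give (i). \qed

\subsection*{Proof of Corollary~\ref{cor:optimal}}

Let $c$ be as in Theorem~\ref{th:half} with $\gamma=1/2$. Put $s=\max\{1/a,1/c\}$, $n=\lceil\delta^{-s}\rceil$ and $b=s+1$. For small $\delta$, some realization of $\emp{n}$ is within $\delta$ of $\Q$ in $\Delta'$. It has at most $n$ atoms, so $e_n(\Q)\le\omega_{\Delta'}(\Q;\delta)$. Since $n^{-c}\le\delta$ and $n\delta^b\le2\delta$, Theorem~\ref{th:half} gives the claim. \qed

\subsection*{Proof of Corollary~\ref{cor:global}}

\emph{The lower bound.} Let $n=\lceil\delta^{-d-2}\rceil$ and $M=\lceil(8\log n)^{1/d}\rceil$. By \eqref{eq:cube}, $r_n(\Q_M)\ge1/(8M)$. We conclude by \eqref{eq:lower}.

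\emph{The upper bound.} The vector $(P(\psi_{j,v}))_v$ lies in the unit ball of $\ell_1^{D_j}$, where $D_j=(2^j+1)^d$. For each $j\le J$, cover this ball by at most $(3\cdot4^{J-j})^{D_j}$ balls of radius $4^{j-J}$. Together these covers split $\mathcal P(\X)$ into at most $\exp(C2^{Jd})$ sets. Within each set the series \eqref{eq:B} is at most
\[
\sum_{j\le J}2^{-j}4^{j-J}+2^{-J}\le3\cdot2^{-J}.
\]
So each set has $\B$-diameter at most $C2^{-J}$. This includes $d=1$, by the remark in the proof of Lemma~\ref{lem:basic}. Hence for every $\Q$ there is $\A$ with at most $n$ atoms and $\WB(\Q,\A)\le C(\log n)^{-1/d}$. Apply \eqref{eq:halfB} with $\gamma=1/2$ and $n=\lceil\delta^{-1/2}\rceil$. \qed

\subsection*{Proof of Proposition~\ref{prop:test}}

\emph{The test.} By Lemma~\ref{lem:basic}(iii) and independence, the squared seminorm of $(\emp{m}-\Q)-(\tilde\Q'_{(m)}-\Q')$ has mean at most $2/m$. So the statistic is within $5/\sqrt m$ of $\En(\Q,\Q')$ with probability at least $1-2/25$. This gives the level, and it gives the power whenever $\En(\Q,\Q')>10/\sqrt m$.

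Suppose instead that $\En(\Q,\Q')\le10/\sqrt m$. Apply Theorem~\ref{th:half} with $\gamma/2$ in place of $\gamma$ and $n=\lceil m^{1-\gamma}\rceil$. Its last term is at most $Cm^{-\gamma^2/2}$. So the separation condition of the proposition fails, for suitable $C$ and $c$.

\emph{The converse.} Draw $\Q'$ at random as the empirical law of $m^2$ fresh samples from $\Q$. Every realization satisfies $\WW(\Q,\Q')\ge e_{m^2}(\Q)$. With probability at least $1/2$, the $m$ draws from $\Q'$ use distinct indices, and conditionally on this event they are i.i.d.\ from $\Q$. The power averaged over $\Q'$ is therefore at most $0.1+0.5$, and some realization has power at most $0.6$. \qed

\subsection*{Proof of Proposition~\ref{prop:dp}}

Here constants depend on $\alpha$, $P_0$ and $d$. We use Theorem~\ref{th:half} with $\gamma=1/2$ and $n=\lceil\delta^{-1/2}\rceil$, and \eqref{eq:lower} with $e_n\le r_n$. It then suffices to prove that, for large $n$,
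\[
e^{-C\sqrt{\log n}}\le e_n(\Q)\le e^{-c\sqrt{\log n}}.
\]

\emph{The upper bound.} Keep the first $K$ atoms of $\tilde P\sim\Q$. Round their locations to a grid of mesh $e^{-K}$, round their weights down to multiples of $e^{-K}/K$, and put the remaining mass at the origin. The expected Wasserstein cost is at most $C[(\alpha/(\alpha+1))^K+e^{-K}]$, and there are at most $e^{CK^2}$ possible outcomes. Take the largest $K$ with $e^{CK^2}\le n$.

\emph{The lower bound.} Let $K=\lceil\sqrt{\log(4n)}\rceil$. For $i\le K$ we have $J_i\ge\prod_{l\le K}V_l(1-V_l)$. Markov's inequality for minus the logarithm of this product shows that, for $w=e^{-CK}$, the event $\Omega=\{J_1,\dots,J_K\ge w\}$ has probability at least $1/2$.

Fix $P\in\mathcal P(\X)$ and $t>0$. Let $F$ be the set of points $x$ such that the closed ball of radius $2t/w$ around $x$ has $P$-mass at least $w/2$. On $\Omega$, the inequality $\W(\tilde P,P)\le t$ forces $X_1,\dots,X_K\in F$. Otherwise more than $w/2$ of the mass would travel farther than $2t/w$. By Markov's inequality, Fubini's theorem and the bound on the density,
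\[
P_0(F)\le Cw^{-1}(t/w)^d.
\]
This is at most $e^{-K}$ for $t=e^{-C'K}$ with $C'$ large. Hence
\[
\Prob\big(\Omega\cap\{\W(\tilde P,P)\le t\}\big)\le e^{-K^2}\le\frac1{4n}.
\]
Given any $n$ probabilities, $\tilde P$ is therefore farther than $t$ from all of them with probability at least $1/4$. So $e_n(\Q)\ge t/4$. \qed

\end{document}
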